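# Allocation Schemes under Biased Evaluation: Holistic, Segmented, or In Between?

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee can divide its work by applicant (**holistic** allocation) or by attribute (**segmented** allocation). Wang et al. (2022) compared the two when some evaluators discount a disadvantaged group. Their theorem assumes two evaluators, two identical attributes and equal group sizes. Under extreme bias and power-law values, it shows that segmentation wins in large pools when the tail parameter is below $0.58$. We strengthen this theorem in three ways. First, we settle the comparison for any number of evaluators dividing the numbers of applicants and attributes, any group sizes and any strength of bias. If one attribute is exposed to bias, segmentation is optimal on every instance. If several are exposed and attributes have identical values, there is a unique threshold at every finite pool size, for a class of distributions that includes power-law, log-normal and Weibull. Second, under extreme bias and with as many evaluators as attributes, we characterize when each scheme is optimal among *all* allocations for every bias probability. We also show that each intermediate scheme can beat both. Third, we determine the two-attribute threshold for every correlation in $[0,1)$. With equal groups it stays below $0.223$, so the value $0.58$ is specific to perfect correlation.

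## 1 Introduction

In hiring and admissions, each applicant is scored on several attributes, and the scoring is shared among evaluators. If some evaluators are biased against a group, the division of work determines where their bias lands. Under **holistic** allocation, one evaluator reads an entire file, so a disadvantaged applicant either escapes the bias or bears all of it. Under **segmented** allocation, each evaluator reads one part of every file, so the applicant is more likely to meet a biased evaluator but loses less.

Wang, Baharav, Shah, Woolley and Ravi (2022) introduced a model of this tradeoff and analyzed it for two evaluators and two identical attributes. They explored other parameters by simulation. They left open both a more general theory and the problem of finding the best scheme on the spectrum between the two extremes.

We work in their model. Theorem 1 shows that the comparison is governed by a single threshold, without requiring two evaluators, extreme bias, power laws or a large pool. Theorem 2 compares the two schemes with every other allocation. Theorem 3 treats imperfectly correlated attributes.

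To our knowledge, the theorem of Wang et al. is the only earlier theoretical comparison of these schemes. Multiplicative bias with power-law values is due to Kleinberg and Raghavan (2018), who also obtained the limiting probability that we denote by $g_q$. Other work on biased selection studies fairness constraints (Emelianov et al. 2020; Mehrotra, Pradelski, and Vishnoi 2022) or the origin of bias (Celis et al. 2023), rather than the division of work. Our proofs use classical facts on log-concavity and stochastic orders (Prékopa 1973; Shaked and Shanthikumar 2007). The joint tail behavior behind Theorem 3 is the known hidden regular variation of the Gaussian copula (Ledford and Tawn 1996; Das and Fasen-Hartmann 2024). Kortschak (2012) and Yang and Zhang (2024) give related second-order expansions for tails of sums. Our expansion concerns selection probabilities, and we must also determine its sign.

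## 2 Theoretical Background

Theorem 1 of Wang et al. (2022) has two parts, both for two evaluators, two identical attributes and equal groups. If one attribute is exposed to bias, segmented allocation is no worse than holistic allocation. If both are exposed and biased evaluators give disadvantaged applicants zero, segmented allocation is better exactly when

$$\mathbb P\big(x^{\max}_{\rm dis}>2x^{\max}_{\rm adv}\big)>1/4,$$

where $x^{\max}_{\rm dis}$ and $x^{\max}_{\rm adv}$ are the best values in the two groups. For large pools with tail $t^{-(1+\delta)}$, this gives the threshold $\delta=\log_2 3-1\approx0.585$. The result raises three questions.

**General parameters.** With partial bias, a discounted applicant can still win under holistic allocation, but must also beat disadvantaged rivals who were not discounted. Both errors then increase with $\delta$, and they could in principle cross many times.

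**Question 1** (studied in Section 4.1). *Is there always a single threshold?*

**Other allocations.** The better of two schemes need not be the best available one.

**Question 2** (studied in Section 4.2). *When is one of the two schemes optimal, and can an intermediate scheme beat both?*

**Correlation.** When attributes are not identical, the best applicant in a large heavy-tailed pool may owe that position to a single attribute.

**Question 3** (studied in Section 4.3). *Does the threshold $0.585$ persist when the correlation is slightly below one?*

## 3 Modeling Framework

**Notation.** There are $n$ applicants, $d$ attributes and $m\ge2$ evaluators, where $m$ divides $n$ and $d$. Applicant $i$ has value $x_{ij}\ge0$ on attribute $j$. Exactly $\alpha n$ applicants are disadvantaged, with $\alpha\in(0,1)$. Exactly $\ell=\lambda d\ge1$ attributes are *protected*, meaning exposed to bias.

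Each evaluator is independently biased with probability $\gamma\in(0,1)$. A biased evaluator reports $\beta x_{ij}$, where $\beta\in[0,1)$, when $i$ is disadvantaged and $j$ is protected. Every other report equals $x_{ij}$.

**Allocations.** An *allocation* assigns each cell $(i,j)$ to one evaluator. It may be random and may use group labels, but it is independent of the values and of which evaluators are biased. It is *balanced* if all evaluators receive equally many cells.

For $k$ dividing $m$, the *$k$-segmented* allocation splits the applicants into $m/k$ equal batches and the attributes into $k$ equal blocks, uniformly at random. Each evaluator receives one batch–block pair. Holistic allocation is $k=1$, and segmented allocation is $k=m$.

**Metric.** The best applicant has the largest mean value. The selected applicant has the largest mean report, with ties broken uniformly at random. The error is the probability that they differ, written $e_{\rm hol}$ and $e_{\rm seg}$ for the two schemes. An allocation is *optimal* if no allocation, balanced or not, has smaller error.

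**Data generation.** Throughout, $a:=1+\delta$. We allow every $\delta>-1$. A negative threshold therefore means that holistic allocation wins on the whole range $\delta>0$ considered by Wang et al.

We say the values are *identical and regular* if $x_{ij}=x_i=\exp(L_i/a)$ for all $j$. Here the $L_i$ are i.i.d., with a log-concave density that has unbounded support and does not depend on $\delta$. Standard exponential $L_i$ give the power law $\mathbb P(x_i\ge t)=t^{-a}$ for $t\ge1$. Other choices give the log-normal, Weibull and Fréchet families, and the c.d.f. $t^a$ on $[0,1]$.

For two power-law attributes with *correlation* $\sigma\in[0,1)$, we use the Gaussian copula construction of Wang et al. Independently for each applicant, draw standard normals $(z_{i1},z_{i2})$ that are jointly normal with correlation $\sigma$, and set $x_{ij}=(1-\Phi(z_{ij}))^{-1/a}$.

Our power-law formulas use the function

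$$g_q(w):=\frac{w^a}{1-q+qw^a},\qquad w\in[0,1],\quad q\in(0,1).$$

## 4 Methods and Results

### 4.1 General Parameters

**Formulation.** Let $b:=1-\lambda(1-\beta)$. With identical attributes, this is the factor by which a fully discounted applicant's score is multiplied. Let $K$ be the number of protected attributes held by biased evaluators under segmented allocation. When $m=d$, we have $K\sim\mathrm{Bin}(\ell,\gamma)$. Finally, let $Q\sim(1+\mathrm{Bin}(m-1,\gamma))/m$.

**Theorem 1.** *Fix any $n,d,m,\alpha,\beta,\gamma,\lambda$ as in Section 3.*

*(a) If $\ell=1$, segmented allocation is optimal for every value matrix with a unique best applicant.*

*(b) If $\ell\ge2$ and the values are identical and regular, there is a threshold $\delta_n^*\in(-1,\infty)$ such that*

$$\operatorname{sign}(e_{\rm hol}-e_{\rm seg})=\operatorname{sign}(\delta^*_n-\delta)\qquad\text{for all }\delta>-1.$$

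*(c) In (b), take the power law and let $n\to\infty$ with the other parameters fixed. Then*

$$e_{\rm hol}-e_{\rm seg}\to\alpha\Big[\mathbb E\,g_\alpha\Big(1-\frac{(1-\beta)K}{d}\Big)-(1-\gamma)-\gamma\,\mathbb E\,g_{\alpha Q}(b)\Big].\tag{1}$$

*The right side has a unique zero $\delta^*$, and $\delta_n^*\to\delta^*$. For $m=d=\ell=2$, this zero is the solution of*

$$2g_\alpha\Big(\frac{1+\beta}{2}\Big)=1+g_{\alpha/2}(\beta).\tag{2}$$

The proof is in Appendix A.

**Effect of the protected attributes.** Part (a) needs no assumption on distribution or correlation, and it compares segmentation with every allocation. Part (b) shows that its hypothesis is sharp. Thus the first part of the theorem of Wang et al. depends on having *one* protected attribute, not on having half of them protected. Its conclusion fails with two protected attributes out of four.

**Effect of group size and bias factor.** At $\beta=0$, equation (2) gives $\delta^*=\log_2\frac{2-\alpha}{1-\alpha}-1$, which recovers $0.585$ at $\alpha=1/2$. At $\alpha=\beta=1/2$, it gives $\delta^*\approx2.2$.

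### 4.2 Optimal Allocations

**Formulation.** We now consider extreme bias, $\beta=0$ and $\lambda=1$, with $m=d$ evaluators and identical attributes. Define

$$G(w):=\mathbb P\big(w\,x^{\max}_{\rm dis}>x^{\max}_{\rm adv}\ \big|\ x^{\max}_{\rm dis}>x^{\max}_{\rm adv}\big).$$

**Theorem 2.** *Let $m=d$, $\beta=0$ and $\lambda=1$, and let the values be identical and regular.*

*(a) Holistic allocation is optimal for every $\gamma$ if and only if $G(1-1/d)\le1-1/d$. If this fails, then for all sufficiently small $\gamma$, segmented allocation is optimal and strictly better than holistic allocation.*

*(b) Segmented allocation is optimal for every $\gamma$ if and only if $G(2/d)\le2G(1/d)$. If this fails, a balanced allocation is strictly better for all $\gamma$ sufficiently close to $1$.*

*(c) Take the power law. Let $k$ divide $d$, and let $\delta_k>0$ solve $\delta k^{1+\delta}=\alpha/(1-\alpha)$. Take $\delta$ in a sufficiently small neighborhood of $\delta_k$, then $n$ sufficiently large, then $\gamma$ sufficiently close to $1$. Then every optimal allocation almost surely divides each disadvantaged applicant's attributes equally among exactly $k$ evaluators. Moreover, the $k$-segmented allocation is strictly better than the $k'$-segmented allocation for every $k'\ne k$.*

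*When $d=2$, parts (a) and (b) hold for identical attributes drawn i.i.d. from any continuous distribution.*

The proof is in Appendix B.

**Effect of the number of attributes.** For $d=2$, the two conditions read $G(1/2)\le1/2$ and $G(1/2)\ge1/2$. So the winner identified by Wang et al. is in fact optimal among all allocations.

For the power law, $G\to g_\alpha$ as $n\to\infty$. Hence, for large $n$ and every $\gamma$,

$$\text{segmented is optimal if}\quad d^{1+\delta}(1-2^{-\delta})<\frac{\alpha}{1-\alpha},$$

$$\text{holistic is optimal if}\quad \Big(\frac d{d-1}\Big)^{1+\delta}>1+\frac1{(1-\alpha)(d-1)}.$$

Each conclusion fails for some $\gamma$ when its inequality is strictly reversed. For $\alpha=1/2$ and $d=4$, the two boundaries are $\delta\approx0.27$ and $\delta\approx0.78$. Near $\delta_2\approx0.38$, the 2-segmented allocation beats both extremes when $\gamma$ is close to $1$.

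### 4.3 Correlated Attributes

**Formulation.** We return to two evaluators and two attributes, now with correlation $\sigma\in[0,1)$. Put

$$q:=\frac\alpha2,\qquad\eta:=\frac2{1+\sigma},\qquad\kappa:=\frac{1+\delta}{1+\sigma}.$$

For $-1<\delta<\sigma$, define

$$I(\delta):=\int_0^1\frac{g_q(t)^\eta+g_q(1-t)^\eta-1}{\big(t(1-t)\big)^{1+\kappa}}\,dt .$$

**Theorem 3.** *Let $m=d=2$, $\beta=0$ and $\lambda=1$, with power-law attributes of correlation $\sigma\in[0,1)$.*

*(a) The function $I$ has a unique zero $\delta^*(\sigma)$. It is positive for $\sigma$ sufficiently close to $1$, and it always satisfies*

$$\frac{\sigma-1}2<\delta^*(\sigma)<\min\Big\{\sigma,\ \log_2\frac{2^{(1+\sigma)/2}-q}{1-q}-1\Big\}.\tag{3}$$

*(b) Fix any $\delta>-1$ with $\delta\ne\delta^*(\sigma)$. For all sufficiently large $n$ and every $\gamma$,*

$$\operatorname{sign}(e_{\rm hol}-e_{\rm seg})=\operatorname{sign}(\delta^*(\sigma)-\delta).$$

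*The difference tends to $0$ as $n\to\infty$. If $\delta<\sigma$, its magnitude is $\gamma(1-\gamma)\,n^{-(1-\sigma)/(1+\sigma)+o(1)}$.*

The proof is in Appendix C.

**Effect of correlation.** Let $\alpha=1/2$. By (3), $\delta^*(\sigma)<\log_2(7/6)<0.223$ for every $\sigma<1$. The threshold at $\sigma=1$ is $0.585$, so the large-pool threshold is discontinuous at perfect correlation. Also by (3), $\delta^*(\sigma)<0$ whenever $\sigma\le2\log_27-5\approx0.61$. In that range, holistic allocation wins in large pools for *every* $\delta>0$.

## 5 Discussion

A single threshold separates holistic from segmented allocation well beyond the case of two evaluators and extreme bias. Two features of that case do not carry over. With more attributes, neither extreme need be optimal. With imperfect correlation, the region favoring segmentation in large pools shrinks abruptly.

Several problems remain open:

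- When both conditions of Theorem 2 fail, we do not identify the optimal allocation for intermediate $\gamma$. Partial bias and $m\ne d$ are also outside that theorem.
- Theorem 3 covers two attributes under extreme bias. It does not treat $\delta=\delta^*(\sigma)$ or say how large $n$ must be. It would be useful to describe the transition when $\sigma\to1$ and $n\to\infty$ together.
- We have not considered more evaluators than attributes, repeated evaluation of a cell, or selection of several applicants.

# Appendices

## A Proof of Theorem 1

Two observations are used in all three appendices. First, bias never raises a score, so a best applicant who is not discounted is selected. As Wang et al. observe, errors therefore occur only when the best applicant is disadvantaged. Second, a random allocation is a mixture of deterministic ones, so optimality need only be checked against the latter.

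### A.1 Proof of Theorem 1(a)

We apply the comparison of Wang et al. to each instance separately. Fix the values and a deterministic allocation, and suppose the best applicant $i$ is disadvantaged.

With probability $1-\gamma$, the evaluator of $i$'s protected cell is unbiased, and $i$ is selected. With probability $\gamma$, that evaluator is biased, and $i$ receives a score that does not depend on the allocation. In this second case, segmented allocation discounts the protected cell of every disadvantaged applicant, so every rival has their lowest possible score. The probability of selecting $i$, including tie-breaking, is nonincreasing in each rival's score. Segmented allocation therefore maximizes it. ∎

### A.2 Proof of Theorem 1(b)

For $1\le N\le n-1$, let $\Delta_N:=M_{n-N}-M'_N$, where $M_{n-N}$ and $M'_N$ are the maxima of independent samples of $n-N$ and $N$ copies of $L_1$. Define

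$$f_N(u):=\mathbb P(\Delta_N\le u\mid\Delta_N>0),\qquad f_N(\infty):=1,$$

and let $\varphi_N$ be the corresponding density.

Fix a set $S$ of $N$ applicants. The event that the best applicant lies outside $S$ is a disjoint union of the symmetric events $\{i\text{ is best}\}$, $i\notin S$. Hence, for each such $i$,

$$\mathbb P\Big(L_i-\max_{j\in S}L_j\le u\ \Big|\ i\text{ is best}\Big)=f_N(u).\tag{4}$$

Put $N_0:=(1-\alpha)n$, $f:=f_{N_0}$ and $\varphi:=\varphi_{N_0}$.

**Error for segmented allocation.** Let $T:=K/\ell$. Every disadvantaged applicant's score is multiplied by the same factor $W:=1-(1-b)T$. If $W>0$, only advantaged rivals can overtake the best applicant. If $W=0$, they certainly do. By (4),

$$e_{\rm seg}=\alpha\,\mathbb E f\big(a\log(1/W)\big).\tag{5}$$

We have $\mathbb ET=\gamma$. Since $\ell,m\ge2$, two protected attributes go to different evaluators with positive probability, so $\mathbb P(0<T<1)>0$.

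**Error for holistic allocation.** Suppose the best applicant is disadvantaged and has a biased evaluator, which has probability $\alpha\gamma$. Let $N$ count the applicants who are advantaged or have an unbiased evaluator. Then $N_0\le N\le n-1$, and the conditional law of $N$ does not depend on $a$. By (4),

$$e_{\rm hol}=\alpha\gamma\,\bar f\big(a\log(1/b)\big),\qquad\bar f:=\mathbb E f_N.\tag{6}$$

**Comparing the errors.** We need two lemmas.

**Lemma 1.** *The density $\varphi$ is positive, continuous and log-concave on $[0,\infty)$. The density $\bar\varphi$ of $\bar f$ is positive and continuous, and $\bar\varphi/\varphi$ is nonincreasing.*

*Proof.* A log-concave density has a log-concave c.d.f., and convolution preserves log-concavity (Prékopa 1973). If $F$ is the c.d.f. of $L_1$, then $M_j$ has the log-concave density $jF^{j-1}F'$. So $\Delta_N$ has a log-concave density. It is positive on all of $\mathbb R$ because the support of $L_1$ is an unbounded interval, and it is therefore continuous.

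Write $X\le_{\rm lr}Y$ when the density of $Y$ divided by that of $X$ is nondecreasing. For $N\ge N_0$, the density formula gives $M_{n-N}\le_{\rm lr}M_{n-N_0}$ and $-M'_N\le_{\rm lr}-M'_{N_0}$. For independent variables with log-concave densities, $X_1\le_{\rm lr}Y_1$ and $X_2\le_{\rm lr}Y_2$ imply $X_1+X_2\le_{\rm lr}Y_1+Y_2$ (Shaked and Shanthikumar 2007, Theorem 1.C.9). Thus $\varphi_N/\varphi$ is nonincreasing. Averaging over $N$ completes the proof. ∎

**Lemma 2.** *Let $f,\bar f$ be any c.d.f.s on $[0,\infty)$ whose densities have the properties in Lemma 1. Let $T\in[0,1]$ take finitely many values, with $\mathbb ET=\gamma$ and $\mathbb P(0<T<1)>0$. For $b\in[0,1)$, put $W=1-(1-b)T$ and*

$$R(a):=\frac{\mathbb E f(a\log(1/W))}{\gamma\,\bar f(a\log(1/b))}.$$

*Then there is $a^*\in(0,\infty)$ with $\operatorname{sign}(R(a)-1)=\operatorname{sign}(a-a^*)$ for all $a>0$.*

*Proof.* The function $R$ is continuous, and $R(\infty)=\mathbb P(T>0)/\gamma>1$. If $b=0$, the denominator is constant, the numerator is strictly increasing, and $R(0+)=\mathbb P(T=1)/\gamma<1$. This settles the case $b=0$.

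Now let $b>0$, $c:=\log(1/b)$ and $U:=\log(1/W)$. Strict concavity of the logarithm gives $U\le cT$, with strict inequality when $0<T<1$. So

$$\mathbb EU<\gamma c.\tag{7}$$

Define the elasticities $\epsilon(u):=u\varphi(u)/f(u)$ and $\bar\epsilon(u):=u\bar\varphi(u)/\bar f(u)$. Since $\bar\varphi/\varphi$ is nonincreasing, we have $\bar f\ge f$. For the same reason, $\bar f(u)\ge f(u)\bar\varphi(u)/\varphi(u)$, which says that $\bar\epsilon\le\epsilon$. As $f(u)\sim\varphi(0)u$ near $0$, inequality (7) and $\bar f\ge f$ give $R(0+)<1$.

*Step 1: the shape of $\epsilon$.* Let $u_0\ge0$ be the largest maximizer of $\varphi$. On $(0,u_0]$, the density is nondecreasing, so $\epsilon\ge1$.

For almost every $u>u_0$, the number $\theta:=-u\varphi'(u)/\varphi(u)$ exists and is positive. The tangent bound for the concave function $\log\varphi$ gives $\varphi(v)\le\varphi(u)e^{\theta}$ for $v\in[0,u]$. Hence $\epsilon(u)\ge e^{-\theta}>1-\theta$, and

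$$u(\log\epsilon)'(u)=1-\theta-\epsilon(u)<0.$$

Since $\log\epsilon$ is locally Lipschitz, $\epsilon$ is strictly decreasing on $(u_0,\infty)$.

Also $\epsilon(0+)=1$. The inequality $\epsilon\ge1$ cannot hold everywhere, because then $f(u)/u$ would be nondecreasing although $f$ is bounded. So there is a finite $u_1\ge0$ such that $\epsilon\ge1$ on $(0,u_1]$, while $\epsilon$ is below $1$ and strictly decreasing on $(u_1,\infty)$.

*Step 2: $R(a)<1$ when $ac\le u_1$.* In this range, $f(u)/u$ is nondecreasing on $(0,ac]$. By (7),

$$\mathbb Ef(aU)\le\frac{\mathbb EU}{c}f(ac)<\gamma f(ac)\le\gamma\bar f(ac).$$

*Step 3: $R$ is strictly increasing when $ac>u_1$.* By Step 1, $\epsilon(aU)>\epsilon(ac)$ whenever $0<U<c$, and this event has positive probability. Therefore

$$a(\log R)'(a)=\frac{\mathbb E[f(aU)\epsilon(aU);\,U>0]}{\mathbb Ef(aU)}-\bar\epsilon(ac)>\epsilon(ac)-\bar\epsilon(ac)\ge0.$$

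Steps 2 and 3, together with $R(0+)<1<R(\infty)$, prove the lemma. ∎

By (5) and (6), $e_{\rm seg}/e_{\rm hol}=R(a)$. The two lemmas give part (b), with $\delta_n^*=a^*-1$. ∎

### A.3 Proof of Theorem 1(c)

For the power law, the variables $e^{-L_i}$ are uniform on $[0,1]$. Conditioning on $e^{-L_i}=z$ in (4) gives

$$1-f_N(u)=n\int_0^{e^{-u}}(1-ze^u)^N(1-z)^{n-1-N}\,dz.$$

Substitute $z=y/n$. The integrand is then at most $e^{-y/2}$. If $N/n\to1-q$, dominated convergence yields

$$1-f_N(u)\to\frac1{q+(1-q)e^u}.\tag{8}$$

At $u=a\log(1/w)$, the right side equals $g_q(w)$.

In (5) we have $q=\alpha$. In (6), the fraction of biased evaluators is distributed as $Q$, because one specified evaluator is known to be biased. The fraction of disadvantaged applicants in each random batch tends to $\alpha$ in probability, so $N/n\to1-\alpha Q$ in probability. Bounded convergence proves (1).

The limiting c.d.f. in (8) has density $(1-q)e^u/(q+(1-q)e^u)^2$, which is positive and log-concave. For $q'\le q$, the density for $q'$ divided by the density for $q$ is nonincreasing in $u$. Since $\alpha Q\le\alpha$, Lemma 2 applies to the limits as well. So the right side of (1) has the sign of $\delta^*-\delta$ for a unique $\delta^*$. Applying (1) and part (b) at $\delta^*\pm\varepsilon$ shows that $\delta_n^*\to\delta^*$.

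For $m=d=\ell=2$, the right side of (1) simplifies to

$$\alpha\gamma(1-\gamma)\Big[2g_\alpha\Big(\frac{1+\beta}2\Big)-1-g_{\alpha/2}(\beta)\Big],$$

which gives (2). ∎

## B Proof of Theorem 2

We first derive a bound valid for all allocations, and then describe the shape of $G$.

**A bound for every allocation.** Put $p:=1-\gamma$, and let $\xi_r$ be the indicator that evaluator $r$ is unbiased. Fix a deterministic allocation and a disadvantaged applicant $i$. Let $w_{ir}$ be the fraction of $i$'s attributes assigned to evaluator $r$. Then $i$'s score is $W_ix_i$, where $W_i:=\sum_rw_{ir}\xi_r$.

Let $\pi_i$ be the probability that $i$ is selected, given that $i$ is best. The error is $\frac1n\sum_i(1-\pi_i)$, summed over disadvantaged applicants. To be selected, $i$ must beat all advantaged applicants, so

$$\pi_i\le\mathbb E\,G(W_i).\tag{9}$$

Given $\xi$, the bound $G(W_i)$ is attained if no disadvantaged applicant has a larger multiplier than $i$. Since $G(0)=0$ and $G(1)=1$, holistic allocation has $\pi_i=p$. Segmented allocation has $\pi_i=\mathbb EG(\bar\xi)$, where $\bar\xi:=\frac1d\sum_r\xi_r$.

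**The shape of $G$.** Call a function or sequence *peaked* if it is strictly increasing, then constant, then strictly decreasing, where any of these pieces may be absent. Define

$$D_j:=G(j/d)-G((j-1)/d),\qquad j=1,\dots,d.$$

These increments sum to $1$.

**Lemma 3.** *The sequence $D_1,\dots,D_d$ is peaked.*

*Proof.* We have $G(w)=1-f(a\log(1/w))$, so $G'(e^{-u})=ae^u\varphi(au)$. By Lemma 1, this is positive and log-concave in $u$. Hence $G'$ is peaked on $(0,1]$. Let $0\le w_1\le w_2\le1$ separate its three pieces.

The function $t\mapsto G(t+1/d)-G(t)$ has derivative $G'(t+1/d)-G'(t)$. This derivative is positive for $t\le w_1-1/d$ and negative for $t\ge w_2$. In between it is nonincreasing, because $G'(t+1/d)$ is nonincreasing and $G'(t)$ is nondecreasing there. So the function is peaked, and so is its restriction to a grid. ∎

For $d=2$, the lemma holds for any distribution, since every two-term sequence is peaked. Parts (a) and (b) use regularity only through this lemma, which justifies the last sentence of the theorem.

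### B.1 Proof of Theorem 2(a)

The condition is $D_d\ge1/d$. Suppose it holds. By Lemma 3, the set $\{j:D_j\ge1/d\}$ is an interval containing $d$. So the numbers $D_j-1/d$ are first negative and then nonnegative, with total $0$. Their partial sums are at most $0$, which means $G(j/d)\le j/d$ for all $j$. By (9), every allocation has $\pi_i\le\mathbb EW_i=p$. Holistic allocation attains this bound.

Now suppose $D_d<1/d$. Then $D_d$ is not the largest increment, so $D_{d-1}>D_d$ by Lemma 3. Consider the numbers

$$D_{d-1}-D_d,\quad D_{d-2}-D_d,\quad\dots,\quad D_1-D_d.$$

The first is positive, they stay negative once they become negative, and their total is $1-dD_d>0$. All their partial sums are therefore positive. With $H(j):=1-G(1-j/d)$, this says

$$H(j)>jH(1)\qquad\text{for }2\le j\le d.\tag{10}$$

If $i$'s attributes are divided into parts of sizes $j_1,j_2,\dots$, then

$$1-\mathbb EG(W_i)=\gamma\sum_rH(j_r)+O(\gamma^2).$$

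By (10), the coefficient of $\gamma$ is uniquely minimized by the partition into single attributes. There are finitely many partitions. So for small $\gamma$, every other partition has $\mathbb EG(W_i)<\mathbb EG(\bar\xi)$. By (9), segmented allocation is then optimal and strictly better than holistic allocation. ∎

### B.2 Proof of Theorem 2(b)

The condition is $D_2\le D_1$. If it holds, Lemma 3 shows that all increments are nonincreasing. The piecewise linear interpolation $\tilde G$ of $G$ on $\{0,1/d,\dots,1\}$ is then concave.

We use a standard symmetrization argument (cf. Marshall and Proschan 1965). The $d$ cyclic shifts of $(\xi_1,\dots,\xi_d)$ produce $d$ variables distributed as $W_i$, whose average is $\bar\xi$. By (9) and Jensen's inequality,

$$\pi_i\le\mathbb E\tilde G(W_i)\le\mathbb E\tilde G(\bar\xi)=\mathbb EG(\bar\xi).$$

Segmented allocation attains this bound.

Now suppose $D_2>D_1$. Start with evaluator $r$ holding attribute $r$ of every applicant. Give attributes 1 and 2 of half the applicants to evaluator 1, and those of the other half to evaluator 2. If $n$ is odd, first set aside one advantaged applicant, whose assignment is unchanged. The resulting allocation is balanced.

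When exactly one evaluator is unbiased, all nonzero multipliers of disadvantaged applicants are equal. So

$$\pi_i=p\big[G(2/d)+(d-2)G(1/d)\big]+O(p^2).$$

For small $p$, this exceeds the segmented value $p\,d\,G(1/d)+O(p^2)$. ∎

### B.3 Proof of Theorem 2(c)

For $\delta>0$, the expression

$$\frac{g_\alpha(w)}w=\frac1{(1-\alpha)w^{-\delta}+\alpha w}$$

has a unique maximum over $w>0$, at $w^{1+\delta}=\delta(1-\alpha)/\alpha$. At $\delta=\delta_k$, the maximizer is $1/k$. By continuity and (8), for $\delta$ near $\delta_k$ and large $n$, the ratio $G(w)/w$ is uniquely maximized over $\{1/d,\dots,1\}$ at $w=1/k$. Therefore

$$\sum_rG(w_{ir})\le kG(1/k),$$

with equality only if every nonzero $w_{ir}$ equals $1/k$.

By (9), every deterministic allocation has $\pi_i\le p\sum_rG(w_{ir})+O(p^2)$. The $k$-segmented allocation has $\pi_i=p\,kG(1/k)+O(p^2)$, because all nonzero multipliers are again equal when exactly one evaluator is unbiased.

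There are finitely many deterministic allocations. So for small $p$, the $k$-segmented allocation strictly beats each one that fails to divide some disadvantaged applicant equally among $k$ evaluators. Both claims follow. ∎

## C Proof of Theorem 3

### C.1 Proof of Theorem 3(a)

Let $h:=g_q^\eta$ and $\chi(t):=h(t)+h(1-t)-1$. Note that $\eta a=2\kappa$, and that $\delta<\sigma$ means $\kappa<1$. By symmetry, $I$ is twice the integral over $(0,1/2]$. Since $\chi(t)=O(t^{2\kappa}+t)$ near $0$, the integral is finite for $0<\kappa<1$. It is jointly continuous in $(\delta,\sigma)$ there, by dominated convergence.

**Existence of a zero.** If $\kappa\le1/2$, then $h(t)>t^{2\kappa}\ge t$ on $(0,1)$, so $I>0$. For the other end of the range, compute

$$h'(t)=2\kappa(1-q)\,t^{2\kappa-1}(1-q+qt^a)^{-\eta-1}.\tag{11}$$

Uniformly for $\kappa\in[3/4,1)$, we have $h(t)=O(t^{3/2})$, and $h'$ is bounded away from $0$ near $1$. Hence $\chi(t)\le-ct$ on a fixed neighborhood of $0$, for some $c>0$. It follows that $I\to-\infty$ as $\kappa\uparrow1$. So $I$ has a zero, and every zero has $1/2<\kappa<1$.

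**The sign of the integrand.** Let $1/2<\kappa<1$, so that $a<2$. We claim that there is $t_0\in(0,1/2]$ such that $\chi<0$ on $(0,t_0)$ and $\chi>0$ on $(t_0,1/2]$.

The derivative $\chi'(t)$ has the sign of $\Lambda(t):=\log h'(t)-\log h'(1-t)$. From (11),

$$t(1-t)\Lambda'(t)=2\kappa-1-(\eta+1)aq\,S(t),\qquad S(t):=(1-t)g_q(t)+tg_q(1-t).$$

The function $g_q'(t)/t=a(1-q)t^{a-2}(1-q+qt^a)^{-2}$ is decreasing, because $a<2$. So for $t<1/2$,

$$S'(t)=g_q(1-t)-g_q(t)+t(1-t)\Big[\frac{g_q'(t)}t-\frac{g_q'(1-t)}{1-t}\Big]>0.$$

Thus $\Lambda'$ changes sign at most once on $(0,1/2)$, from positive to negative. Since $\Lambda(0+)=-\infty$ and $\Lambda(1/2)=0$, the function $\Lambda$ is first negative and then possibly positive. So $\chi$ decreases strictly from $\chi(0)=0$ and then possibly increases strictly. This proves the claim.

**Uniqueness.** Suppose $I(\delta)\le0$, so that $\kappa>1/2$. Take $\tilde\delta\in(\delta,\sigma)$, with corresponding $\tilde\chi$ and $\tilde\kappa$. For $t\in(0,1)$, the value $g_q(t)$ is strictly decreasing in $a$, so $\tilde\chi<\chi$.

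The weight $\omega(t):=(t(1-t))^{\kappa-\tilde\kappa}$ is decreasing on $(0,1/2]$. The claim therefore gives $\chi(t)\omega(t)\le\chi(t)\omega(t_0)$ on this interval. Integrating against $(t(1-t))^{-1-\kappa}$, we obtain

$$I(\tilde\delta)<\omega(t_0)I(\delta)\le0.$$

So the zero $\delta^*(\sigma)$ is unique, and $I(\delta)$ has the sign of $\delta^*(\sigma)-\delta$.

**Bounds on the zero.** The inequalities $1/2<\kappa<1$ give $(\sigma-1)/2<\delta^*(\sigma)<\sigma$. At the zero, $\chi$ must be positive somewhere, so $\chi(1/2)>0$ by the claim. This reads $(1-q)2^a+q<2^{1/\eta}$, which is the remaining bound in (3).

Finally, at $\delta=0$ and $\sigma=1$, we have $\kappa=1/2$, so the integral is positive. By continuity, $I(0)>0$ for $\sigma$ close to $1$, and then $\delta^*(\sigma)>0$. ∎

### C.2 Proof of Theorem 3(b)

Below, $c$ and $C$ denote positive constants that do not depend on $n,x,y$. Let $\tau:=(2n)^{1/a}$, and take $n$ large.

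**An exact expression for the difference.** Fix a disadvantaged applicant with attributes $(X,Y)$, and let $A$ be the event that this applicant is best. For $j=1,2$, let $A_j\subseteq A$ be the event that this applicant is best and is also selected when all disadvantaged applicants retain only attribute $j$.

The two allocations differ only when exactly one evaluator is biased, which has probability $2\gamma(1-\gamma)$. In that case, the applicant is both best and selected with probability $\frac12\mathbb P(A)$ under holistic allocation. Under segmented allocation, the probability is $\frac12(\mathbb P(A_1)+\mathbb P(A_2))$. Hence

$$e_{\rm hol}-e_{\rm seg}=\gamma(1-\gamma)\,\alpha n\;\mathbb E\,\Psi_n(X/\tau,Y/\tau),\tag{12}$$

where $\Psi_n$ is the symmetric function

$$\Psi_n(x,y):=\mathbb E\big[\mathbf 1_{A_1}+\mathbf 1_{A_2}-\mathbf 1_A\ \big|\ X=\tau x,\ Y=\tau y\big].$$

**Step 1: the pointwise limit.** Put $s:=x+y$. A Gaussian copula with $\sigma<1$ is asymptotically independent, meaning that $\mathbb P(\min(X,Y)>t)=o(\mathbb P(X>t))$ as $t\to\infty$ (Sibuya 1960). So for every $\varepsilon>0$, the sum $X+Y$ is within $\varepsilon\tau$ of $\max(X,Y)$ outside an event of probability $o(1/n)$. Since $n\mathbb P(X>\tau x)=x^{-a}/2$, it follows that

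$$n\mathbb P(X+Y>\tau x)\to x^{-a},\qquad n\mathbb P(X>\tau x\text{ or }X+Y>\tau s)\to\tfrac12(x^{-a}+s^{-a}).$$

The conditional probability of $A$ is $\mathbb P(X+Y<\tau s)^{n-1}$, and that of $A_1$ is

$$\mathbb P(X+Y<\tau x)^{(1-\alpha)n}\;\mathbb P(X<\tau x,\ X+Y<\tau s)^{\alpha n-1}.$$

Therefore $\Psi_n$ converges pointwise to

$$\Psi(x,y):=e^{-(1-q)x^{-a}-qs^{-a}}+e^{-(1-q)y^{-a}-qs^{-a}}-e^{-s^{-a}}.$$

**Step 2: uniform bounds.** We show that for $1/\tau<y\le x$,

$$-C\,y\,x^{-a-1}e^{-cx^{-a}}\le\Psi_n(x,y)\le e^{-cy^{-a}}.\tag{13}$$

Note that $-\mathbf 1_{A\setminus A_1}\le\mathbf 1_{A_1}+\mathbf 1_{A_2}-\mathbf 1_A\le\mathbf 1_{A_2}$.

On $A_2$, every advantaged applicant has first attribute below $\tau y$. This has probability $(1-y^{-a}/(2n))^{(1-\alpha)n}$, which gives the upper bound.

On $A\setminus A_1$, some rival has total or first attribute in $J:=[\tau x,\tau s]$, and the other $n-2$ rivals have first attribute below $2\tau x$. The conditional probability of this is at most

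$$n\big[\mathbb P(X\in J)+\mathbb P(X+Y\in J)\big]e^{-cx^{-a}}.$$

The power-law density gives $\mathbb P(X\in J)\le a(\tau x)^{-a-1}\tau y$.

For the sum, write the underlying normals as $z_2=\sigma z_1+\sqrt{1-\sigma^2}\,\zeta$, with $\zeta$ independent of $X$. Given $\zeta$, the variable $Y$ is a nondecreasing function of $X$, because $\sigma\ge0$. So $X+Y\in J$ confines $X$ to an interval of length at most $\tau y$. By symmetry in $X$ and $Y$,

$$\mathbb P(X+Y\in J)\le2\,\mathbb P(X+Y\in J,\ X\ge\tau x/2)\le2a(\tau x/2)^{-a-1}\tau y.$$

Since $n\tau^{-a}=1/2$, the lower bound in (13) follows.

**Step 3: the joint density.** Put $z(t):=\Phi^{-1}(1-t^{-a})$. The density of $(X,Y)$ on $(1,\infty)^2$ is

$$p(t,t')=\frac{r(t)\,r(t')}{\sqrt{1-\sigma^2}}\exp\Big(-\frac{\sigma(z(t)-z(t'))^2}{2(1-\sigma^2)}\Big),\qquad r(t):=at^{-a-1}\exp\Big(\frac{\sigma z(t)^2}{2(1+\sigma)}\Big).$$

As $t\to\infty$, Mills' ratio gives $z(t)\sim\sqrt{2a\log t}$ and $e^{z(t)^2/2}\sim t^a/(\sqrt{2\pi}\,z(t))$. Hence

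$$r(t)\sim C\,t^{-1-\kappa}(\log t)^{-\sigma/(2+2\sigma)},$$

and by continuity the two sides are within constant factors on $[2,\infty)$. Also, $z(\tau x)^2-z(\tau y)^2$ stays bounded for fixed $x,y$, so $z(\tau x)-z(\tau y)\to0$.

Let $p_n(x,y):=\tau^2p(\tau x,\tau y)$ be the density of $(X/\tau,Y/\tau)$, and let $\rho_n:=p_n(1,1)$. These estimates show that

$$\rho_n=n^{-\eta+o(1)},\qquad p_n(x,y)/\rho_n\to(xy)^{-1-\kappa}.$$

The exponential factor in $p$ is at most $1$, and $\log\tau/\log(\tau x)\le1+\log_2(1/x)$ for $2/\tau\le x\le1$. So for every $\varepsilon>0$,

$$p_n(x,y)/\rho_n\le C_\varepsilon(xy)^{-1-\kappa}(1+x^{-\varepsilon})(1+y^{-\varepsilon})\qquad\text{for }x,y\ge2/\tau.\tag{14}$$

It remains to treat the strip $\min(x,y)<2/\tau$. By (13), the positive part of $\Psi_n$ contributes at most $e^{-cn}$ there to the expectation in (12). The variable $X/\tau$ has density $ax^{-a-1}/(2n)$ on its support, so the negative part contributes $O(1/(n\tau))=O(n^{-1-1/a})$.

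**Step 4: the case $\delta<\sigma$.** Here $\kappa<1$, and $1+1/a>1+1/(1+\sigma)\ge\eta$. So the strip contributes $o(\rho_n)$.

Fix $0<\varepsilon<1-\kappa$. We check that both bounds in (13) are integrable against the right side of (14) over $\{y\le x\}$. For the upper bound, use $e^{-cy^{-a}}\le e^{-c(x^{-a}+y^{-a})/2}$ and $\kappa>0$. For the lower bound, integrating over $y\in(0,x)$ leaves at most

$$Cx^{-a-1-2\kappa}(1+x^{-\varepsilon})^2e^{-cx^{-a}},$$

which is integrable. By dominated convergence,

$$\frac{\mathbb E\,\Psi_n(X/\tau,Y/\tau)}{\rho_n}\to\iint_{(0,\infty)^2}\Psi(x,y)(xy)^{-1-\kappa}\,dx\,dy=\frac{\Gamma(\eta)}a\,I(\delta).$$

The equality follows by substituting $(x,y)=(st,s(1-t))$ and using

$$\int_0^\infty s^{-1-2\kappa}e^{-vs^{-a}}\,ds=\frac{\Gamma(\eta)}{a}\,v^{-\eta}$$

with $v=1/g_q(t)$, $v=1/g_q(1-t)$ and $v=1$. Together with (12) and the sign of $I$ found in Section C.1, this proves the claims on sign and magnitude.

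**Step 5: the case $\delta\ge\sigma$.** Here $\kappa\ge1$ and $\delta>\delta^*(\sigma)$. The positive part of $\Psi_n$ still has expectation $O(\rho_n)$, since that estimate used only $\kappa>0$.

The formula for $\Psi$ gives $\Psi(x,y)\le-cy$ for $x\in[1,2]$ and all sufficiently small $y$. Since $y^{-\kappa}$ is not integrable at $0$, Fatou's lemma shows that the expectation of the negative part, divided by $\rho_n$, tends to infinity. By (12), $e_{\rm hol}<e_{\rm seg}$ for large $n$.

It remains to show that the difference tends to $0$ in this case. The positive part contributes $O(n\rho_n)=o(1)$ to (12). For the negative part, split according to whether $\min(x,y)\le\varepsilon$. By (13) and $|\Psi_n|\le1$, its contribution is at most

$$C\varepsilon+n\,\mathbb P(\min(X,Y)>\varepsilon\tau)=C\varepsilon+o(1).$$

Since $\varepsilon>0$ is arbitrary, the proof is complete. ∎
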